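\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmicx}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}[section]

\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Es}{\mathcal{E}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\one}{\mathbf{1}}

\title{PAC Off-Policy Prediction of Markov Decision Processes:\\ A Square-Root Law in the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper studies probably approximately correct (PAC) prediction intervals for the return of a target policy in a Markov decision process with horizon $H$ and general state and action spaces. Calibration by weighting or rejecting whole trajectories can need exponentially many samples in $H$. We assume only that the behavior policy is Markov and that the state-action occupancy ratios are at most $C$. We show that the number of trajectories needed for a bounded $(\epsilon,\delta)$-PAC interval is then of exact order $C\sqrt H\log(1/\delta)/\epsilon$. The algorithm uses no weights and no model, and it is valid for all covered policies at once. With $n$ trajectories, it multiplies a logged residual by a factor of order $1+\sqrt{CH/(\epsilon\log n)}$, which is optimal at long horizons. Both results come from a sharp inequality that transfers tail probabilities of additive functionals from one policy to another. When the policies and ratios are known, we also determine how closely a valid interval can follow the oracle interval.
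\end{abstract}

\section{Introduction}\label{sec1}

A course of treatment, a driving episode and a session with a recommender system each consist of many decisions. Before deploying a new policy for such a task, one would like an interval that is likely to contain the total reward of the next episode. Usually the only data come from a different behavior policy. In safety-critical uses, the interval should keep its coverage for the data set actually collected, even if every fitted model is wrong.

For contextual bandits, \cite{wan2025} achieved this by combining rejection sampling with probably approximately correct (PAC) conformal calibration. If the ratio of target to behavior action probabilities is at most $B$, their interval becomes bounded after about $B\log(1/\delta)/\epsilon$ observations. They left the sequential problem open. Applying their method to trajectories of length $H$ replaces $B$ by a bound on the trajectory likelihood ratio, which can be $B^H$.

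For the \emph{expected} return, this curse of horizon has a known remedy. An expectation depends on one transition at a time, so it suffices to bound the ratio of the state-action distributions at each step by a constant $C$ \citep{liu2018,xie2019}. Coverage depends on the joint law of all transitions. Two policies can have $C=2$ while their trajectory laws are almost mutually singular. It is therefore not clear that logged returns say anything about the quantiles of the target return.

We determine how much they say. Our contributions are the following.

(i) Methodologically, we give two algorithms with finite-sample PAC validity in general Markov decision processes (MDPs). The first needs only $C$ and the residuals of the logged returns. It outputs a bounded interval from $O(C\sqrt H\log(1/\delta)/\epsilon)$ trajectories, and the target policy may be chosen after calibration. The second uses known ratios and a working model. It is valid whatever the model, and it competes with the oracle interval of the target policy when the model is accurate.

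(ii) Theoretically, we prove that if an additive functional $F$ satisfies $|F|\le t$ with probability at least $1-\alpha$ under a Markov behavior policy, then every policy $\pi$ with occupancy ratios at most $C$ satisfies
\[
P^{\pi}\big(|F|>(16+K)t\big)\lesssim C\sqrt H\,\alpha+\frac{CH}{K^2\log(1/\alpha)}\qquad\text{for all }K>0 .
\]
No moment, boundedness or mixing condition is needed. The closest earlier result, the change of trajectory measure lemma of \cite{jia2025}, compares second moments, which cannot be bounded from data without distributional assumptions. We prove lower bounds that match the sample size and inflation factor of the first algorithm and the horizon dependence of the second.

Section \ref{sec2} sets up the problem. Section \ref{sec3} presents the inequality and the algorithms, and Section \ref{sec4} gives the lower bounds. Section \ref{sec5} discusses earlier work and Section \ref{sec6} concludes. All proofs are in the Appendix.

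\section{Problem Formulation}\label{sec2}

States and actions take values in standard Borel spaces. An episode starts from $S_1\sim P_S$. At step $h\in[H]=\{1,\dots,H\}$, a policy chooses $A_h$ and the environment draws $(R_h,S_{h+1})\sim P_h(\cdot\mid S_h,A_h)$. We write $E_h=(S_h,A_h,R_h,S_{h+1})$ for the transition and $G=\sum_{h=1}^H R_h$ for the return. The kernels are unknown, and the rewards are arbitrary real random variables. Under a policy $\pi$, the trajectory has law $P^\pi$ and the pair $(S_h,A_h)$ has law $d_h^\pi$.

The calibration data $\Ds$ consist of $n$ independent trajectories from a behavior policy $\pi_b$. This policy is \emph{Markov}: the law of $A_h$ given the past depends only on $h$ and $S_h$.

\begin{defi}
A policy $\pi$, possibly history dependent, is \emph{$C$-covered} if $d_h^\pi\le C\,d_h^{\pi_b}$ as measures for every $h\in[H]$.
\end{defi}

All policies share the same kernels. Hence the law of $E_h$ under a $C$-covered policy is also at most $C$ times its law under $\pi_b$.

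As in split conformal prediction, a predictor is fitted on separate data and then held fixed. We allow any predictor of the form
\[
\hat G=\hat v(S_1)+\sum_{h=1}^H\hat a_h(S_h,A_h),\qquad\text{with residual }F=G-\hat G .
\]
Suppose that $\hat a_h$ vanishes on the actions of the target policy $\pi_e$. This holds if $\hat a_h=0$, or if $\hat a_h$ is a fitted advantage function of a deterministic $\pi_e$. Then $\hat G=\hat v(S_1)$ on a target episode, so an interval centered at $\hat G$ can be issued as soon as $S_1$ is seen. For general $\hat a_h$, such an interval certifies a learned reward model along the episode.

For an interval $\hat I$ built from $\Ds$, let $L_\pi(\hat I)$ be the probability that it misses the return of an independent episode of $\pi$, given the data and any randomization of the procedure.

\begin{defi}[\citealp{vovk2013,park2020}]
The interval $\hat I$ is \emph{$(\epsilon,\delta)$-PAC} for $\pi_e$ if $\Pb[L_{\pi_e}(\hat I)\le\epsilon]\ge1-\delta$.
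\end{defi}

We measure efficiency by the quantiles $t_\pi(\alpha)=\min\{t\ge0:P^\pi(|F|>t)\le\alpha\}$. The oracle interval of constant width around $\hat G$ has half-length $t_{\pi_e}(\epsilon)$. We also use the binomial cutoff
\[
k(n,p,\delta)=\max\big\{k\in\{-1,0,\dots,n-1\}:\Pb(\Bin(n,p)\le k)\le\delta\big\}.
\]
Throughout, $c_0=10^5$. We have not tried to optimize numerical constants.

\section{Sequential PAC Algorithms}\label{sec3}

This section has three parts: the transfer inequality, the algorithm for unknown $\pi_b$, and the algorithm for known policies and ratios.

\subsection{Tail Transfer Inequality}

A \emph{Markov path} is a sequence $S_1,E_1,S_2,\dots,E_H,S_{H+1}$ in which $E_h$ records $S_h$, $S_{h+1}$ and any further marks, and is drawn from a kernel that depends on the past only through $S_h$. An \emph{additive functional} has the form $F=\sum_{h=1}^Hf_h(E_h)$ with real measurable $f_h$. A behavior trajectory is a Markov path, and the residual is additive. The following theorem is our main tool (proof in Appendix \ref{pf1}).

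\begin{thm}\label{thm1}
Let $F$ be an additive functional of a Markov path with law $P$. Suppose that $P(|F|>t)\le\alpha$ for some $t>0$ and $\alpha\in(0,1)$. For every $K>0$ there are measurable functions $\xi_1,\dots,\xi_H$ with values in $[0,1]$ such that
\begin{equation}\label{eq-path}
\one\{|F|>(16+K)t\}\le\sum_{h=1}^H\xi_h(E_h)\qquad\text{on every path,}
\end{equation}
and
\begin{equation}\label{eq-cost}
\sum_{h=1}^H\Eb_P\,\xi_h(E_h)\le c_0\left(\sqrt H\,\alpha+\frac{H}{K^2\log(1/\alpha)}\right).
\end{equation}
In particular, if $P=P^{\pi_b}$ and $\pi$ is $C$-covered, then
\begin{equation}\label{eq-transfer}
P^\pi\big(|F|>(16+K)t\big)\le c_0C\left(\sqrt H\,\alpha+\frac{H}{K^2\log(1/\alpha)}\right).
\end{equation}
Inequality \eqref{eq-transfer} also holds for $t=0$. Moreover, every additive $F$ satisfies
\begin{equation}\label{eq-hit}
P^\pi(F\ne0)\le 91\,C\sqrt H\;P^{\pi_b}(F\ne0).
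\end{equation}
\end{thm}

We call $(\xi_h)$ a \emph{certificate}. It bounds an event of the whole path by a sum over single transitions, and only such sums are controlled directly by occupancy ratios.

To see what \eqref{eq-hit} means, let $F$ count the visits to an unsafe set. The probability of ever entering that set then grows by a factor of at most $91C\sqrt H$, whereas a union bound over steps gives $CH$. The square root reflects the difference between diffusion and steady motion. A random walk and a rotation on a long cycle both preserve the uniform distribution, but in $H$ steps they visit about $\sqrt H$ and $H$ points respectively.

The proof assigns to each state the probability that the remaining sum falls outside its most likely interval of length $2t$. Along the path these probabilities form a supermartingale, which crosses a well-chosen level only $O(\sqrt H\alpha)$ times on average. This gives the first term of \eqref{eq-cost}. Below that level, the Markov property produces exponential moments, although none were assumed. They give the second term.

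The Markov property of $\pi_b$ cannot be dropped from \eqref{eq-transfer}. Take one state and $H=2$, let $A_1$ be a fair bit and $A_2=A_1$, and let $F=A_1-A_2$. Then $F=0$ on every logged trajectory. Yet the policy that plays $1$ and then $0$ is $2$-covered and has $F=1$.

\subsection{Prediction with Unknown $\pi_b$}

{\bf Algorithm.} Theorem \ref{thm1} suggests calibrating on the logged residuals at a stricter level, and then inflating the result. Algorithm \ref{al1} does this. It does not use either policy, and it needs the rewards only through their totals.

\begin{algorithm}[ht]
\caption{Sequential PAC prediction without weights}\label{al1}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Residuals $F_1,\dots,F_n$; parameters $\epsilon,\delta\in(0,1)$, $C$ and $H$; a level $0<\alpha\le\epsilon/(2c_0C\sqrt H)$
\State Sort $|F_1|,\dots,|F_n|$ as $\tau_{(1)}\le\dots\le\tau_{(n)}$, and set $\tau_{(n+1)}=\infty$
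\State $\tilde\tau\gets\tau_{(n-k(n,\alpha,\delta))}$
\State $\kappa\gets16+\sqrt{2c_0CH/(\epsilon\log(1/\alpha))}$
\State \textbf{return} $\hat I=[\hat G-\kappa\tilde\tau,\ \hat G+\kappa\tilde\tau]$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm2}
For every MDP, every Markov $\pi_b$ and every $n$, the output of Algorithm \ref{al1} satisfies
\[
\Pb\big[L_\pi(\hat I)\le\epsilon\text{ for all $C$-covered policies }\pi\big]\ge1-\delta .
\]
Its length obeys the following bounds.
\begin{enumerate}[label=(\alph*)]
\item If $n\ge2c_0C\sqrt H\log(1/\delta)/\epsilon$, then $\alpha=\log(1/\delta)/n$ is an admissible input. With this input, the half-length is at most
\[
\left(16+\sqrt{\frac{2c_0\,CH}{\epsilon\log(n/\log(1/\delta))}}\right)\max_{i\in[n]}|F_i| .
\]
\item For any admissible $\alpha$ with $n\ge12\log(1/\delta)/\alpha$, the half-length is at most $\kappa\,t_{\pi_b}(\alpha/4)$ with probability at least $1-\delta$.
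\end{enumerate}
\end{thm}

The proof is in Appendix \ref{pf2}. Because the guarantee is simultaneous, it applies to any $C$-covered policy selected with the calibration data, including one optimized against $\hat G$.

A simple competitor calibrates each step at level $\epsilon/(CH)$ and adds the $H$ intervals. It needs stepwise rewards and a sample size linear in $H$. Its length is also not controlled by the residual of the return, because large stepwise errors can cancel. In contrast, Algorithm \ref{al1} outputs a single point in case (a) if the logged residuals vanish. It is most informative when $\hat G$ explains most of the return. If every step contributes independent noise of unit size, its length is of order $H$ for fixed $C$ and $\epsilon$. Theorem \ref{thm6} will show that, in such an example, no valid method with a polynomial sample size improves on this by more than a logarithmic factor.

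\subsection{Prediction with Known $\pi_b$ and Known Ratios}

Theorem \ref{thm2} measures length by behavior quantiles. With more information we can use target quantiles. Suppose that $\pi_e$ is Markov and that we know the density ratios
\[
w_h=\frac{d_h^{\pi_e}}{d_h^{\pi_b}}\le C,\qquad \rho_h=\frac{\pi_{e,h}}{\pi_{b,h}}\le B .
\]
Suppose also that we have a \emph{working model} $\hat P$. This is any Markov path law for target trajectories that is fixed before calibration. It may be wrong.

{\bf Algorithm.} Cut the horizon into $H_r=\lceil H/r\rceil$ consecutive blocks of at most $r$ steps. Treating each block as one transition gives a Markov path of length $H_r$. If block $j$ consists of steps $h,\dots,h'$, its target law has density
\[
w^{[j]}=w_h(S_h,A_h)\prod_{i=h+1}^{h'}\rho_i(S_i,A_i)\le CB^{r-1}
\]
with respect to its behavior law. Algorithm \ref{al2} builds a certificate in the working model. It then tests the expected value of that certificate in the real environment by rejection sampling of single blocks.

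\begin{algorithm}[ht]
\caption{Sequential PAC prediction with a tested certificate}\label{al2}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Data $\Ds$; $\epsilon,\delta\in(0,1)$; ratios $w_h,\rho_h$; working model $\hat P$; block length $r\in[H]$
\State $\alpha\gets\epsilon/(16c_0\sqrt{H_r})$, \ $\kappa\gets16+\sqrt{16c_0H_r/(\epsilon\log(1/\alpha))}$, \ $\Lambda\gets H_rCB^{r-1}$
\State Without using $\Ds$, choose $t>0$ with $\hat P(|F|>t)\le\alpha$
\State Take the certificate $\xi_1,\dots,\xi_{H_r}$ of Theorem \ref{thm1} for the blocks of $\hat P$, with $K=\kappa-16$
\State For each $i\in[n]$, independently draw $j$ uniformly from $[H_r]$, and draw a Bernoulli variable $Y_i$ with mean $w^{[j]}\xi_j/(CB^{r-1})$, evaluated on trajectory $i$
\State \textbf{return} $[\hat G-\kappa t,\ \hat G+\kappa t]$ if $\sum_iY_i\le k(n,\epsilon/\Lambda,\delta)$, and $\Rb$ otherwise
\end{algorithmic}
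\end{algorithm}

Let $\Delta$ be the sum, over the $H_r$ blocks, of the total variation distances between the laws of the block under $\hat P$ and under $P^{\pi_e}$.

\begin{thm}\label{thm3}
For every working model, the output of Algorithm \ref{al2} is $(\epsilon,\delta)$-PAC for $\pi_e$. If $\Delta\le\epsilon/8$ and $n\ge12\Lambda\log(1/\delta)/\epsilon$, then its half-length is $\kappa t$ with probability at least $1-\delta$.
\end{thm}

The proof is in Appendix \ref{pf3}. If $B\ge2$ and $n\ge\max\{2,(12CH\log(1/\delta)/\epsilon)^2\}$, the sample size condition holds with $r=\min\{H,\lceil\frac12\log_Bn\rceil\}$. With a correct model, $t$ can be taken arbitrarily close to $t_{\pi_e}(\alpha)$. The half-length is then of order
\begin{equation}\label{eq-oracle}
\left(1+\sqrt{\frac{H_r}{\epsilon\log(1/\alpha)}}\right)t_{\pi_e}(\alpha),
\qquad\text{where }\alpha\asymp\frac{\epsilon}{\sqrt{H_r}}\text{ and }H_r\le1+\frac{2H}{\log_Bn}.
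\end{equation}
Compared with the oracle, there are two losses: the quantile is more extreme, and it is multiplied by a factor. The next section shows that both are necessary.

\section{Lower Bounds in Synthetic Environments}\label{sec4}

All environments in this section have finitely many states, two actions and a fixed initial state, and we take $\hat G=0$. A \emph{procedure} is any randomized map from $\Ds$ to an interval. It sees every state, action and stepwise reward. The proofs are in Appendices \ref{pf4}--\ref{pf6}.

\subsection{Sample Size}

\begin{thm}\label{thm4}
Let $H\ge2$, $C\ge2$, $\epsilon\le1/4$, $\delta\le1/25$ and
\[
1\le n\le\frac{C\sqrt H\log(1/\delta)}{600\,\epsilon}.
\]
There are state transition kernels, a Markov $\pi_b$ and a deterministic $C$-covered $\pi_e$ with the following property. Let a procedure know all three and be $(\epsilon,\delta)$-PAC for every reward function. When all rewards are zero, its output is unbounded with probability at least $1/2$. It also contains any given $y\ne0$ with probability at least $1/2$.
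\end{thm}

Theorems \ref{thm2}(a) and \ref{thm4} show that the calibration size has exact order $C\sqrt H\log(1/\delta)/\epsilon$, jointly in all four parameters. Knowing the policies and the state dynamics does not lower it in the worst case.

\subsection{Inflation Factor}

\begin{thm}\label{thm5}
Let $C\ge2$, $\epsilon\le1/4$, $\alpha\le1/2$ and $H\ge C\log(1/\alpha)/\epsilon$. There is an MDP with three states, a Markov $\pi_b$ and a deterministic $C$-covered $\pi_e$ such that
\[
P^{\pi_b}(|G|>t)\le\alpha\qquad\text{for }t=12\sqrt{\epsilon H\log(1/\alpha)/C},
\]
while every interval with target coverage at least $1-\epsilon$ has length at least
\[
\frac H4=\frac{t}{48}\sqrt{\frac{CH}{\epsilon\log(1/\alpha)}} .
\]
\end{thm}

With $\alpha=1/(2n)$, all $n$ logged residuals are at most $t$ in absolute value with probability at least $1/2$. Hence, for fixed $\delta<1/2$ and $H\ge C\log(2n)/\epsilon$, the factor in Theorem \ref{thm2}(a) has the optimal order in $C$, $H$, $\epsilon$ and $n$. The examples behind Theorems \ref{thm4} and \ref{thm5} also attain the first and second terms of \eqref{eq-transfer}, respectively, up to constants.

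\subsection{Distance from the Oracle}

In Theorem \ref{thm5} the target return really is widely spread. We now show that a valid interval can be forced to be long even when the oracle interval is short.

Fix $B\ge2$ and call the two actions \emph{keep} and \emph{refresh}. Let $\pi_b$ keep with probability $1/B$ in every state, and let $\pi_e$ always keep. Let $\mathcal M$ be the class of finite MDPs in which $S_h$ has the same law under these two policies for every $h$. Throughout this class the ratios are known: $w_h=\rho_h=B\,\one\{\text{keep}\}$.

\begin{thm}\label{thm6}
Let $\epsilon\le1/16$, $\delta\le1/8$, $r=\lceil\log_B(16nH)\rceil$ and $H>64r$. There are two MDPs in $\mathcal M$ such that every procedure that is $(\epsilon,\delta)$-PAC on $\mathcal M$ behaves as follows.
\begin{enumerate}[label=(\alph*)]
\item In the first, $t_{\pi_e}(\alpha)\le\sqrt{2H\log(2/\alpha)}$ for all $\alpha\in(0,1)$. Yet the output has length at least $(H-1)/\sqrt r$ with probability at least $1/2$.
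\item In the second, $t_{\pi_e}(\alpha)=0$ for all $\alpha\ge96\epsilon\sqrt{r/(H-1)}$. Yet the output has length at least $1$ with probability at least $1/2$.
\end{enumerate}
\end{thm}

The two MDPs do not depend on the procedure, so the conclusions hold even if it is handed the true environment as its working model. Fix $B=C$, $\epsilon$ and $\delta$, and take $n$ as in \eqref{eq-oracle}. Then (a) matches the multiplier in \eqref{eq-oracle} and (b) matches its quantile level, both up to constants.

In particular, the oracle equivalence that \cite{wan2025} proved for bandits has no general sequential counterpart at subexponential sample sizes. The mean, by contrast, is easy to estimate in $\mathcal M$ when rewards are bounded by one, as they are in our construction. The statistic $\sum_hw_hR_h$ is unbiased for it and has variance at most $BH^2$.

\section{Related Work}\label{sec5}

{\bf Off-policy evaluation.}
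Occupancy ratios were used to avoid exponential variance in estimating the mean by \cite{liu2018} and \cite{xie2019}. For the distribution of the return, \cite{chandak2021} use trajectory weights. \cite{wu2023} and \cite{kuang2026} use function approximation under assumptions on the function class, and \cite{wang2026} use a bootstrap in tabular models. Our coverage guarantees do not depend on a function class or on the number of states.

The closest predecessor of Theorem \ref{thm1} is Lemma 3 of \cite{jia2025}. It states that $\Eb_\pi F^2\lesssim H^3C\,\Eb_{\pi_b}F^2$ for sums of bounded state-action functions; see also \cite{ren2026}. The martingale decomposition of $F$ and the Cauchy--Schwarz inequality reduce that factor to order $HC$, and we do not claim this as new. We owe to \cite{jia2025} the insight that the Markov property turns control of a total into control of the remaining sum at most states, and their proof also separates good from bad states. A moment inequality does not yield distribution-free calibration, because a moment has no nontrivial distribution-free upper confidence bound \citep{bahadur1956}. Truncating $F$ does not help directly, since it destroys additivity. The new features of Theorem \ref{thm1} are that it assumes a single tail probability, loses only $\sqrt H$ in that probability, and gains the factor $\log(1/\alpha)$.

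Several ingredients are classical. We choose a level by averaging, as in co-area proofs of Cheeger's inequality. Our exponential potentials are stopped versions of risk-sensitive value functions \citep{howard1972}. Recentering by a function of the state is in the spirit of the coboundary theorem of \cite{schmidt1977}. The proof of Theorem \ref{thm6} hides a latent state behind random labels, a device used by \cite{foster2022} and \cite{jia2024}.

{\bf Conformal prediction.}
The binomial calibration step in Algorithm \ref{al1} is that of \cite{vovk2013} and \cite{park2020}. It was combined with rejection sampling by \cite{park2022} and \cite{wan2025}, and Algorithm \ref{al2} applies their combination to blocks. \cite{pournaderi2026} gives recent training-conditional bounds under covariate shift. Weighted conformal prediction \citep{tibshirani2019} was brought to bandits by \cite{taufiq2022} and to sequential problems by \cite{zhang2023} and \cite{foffano2023}. These sequential methods rely on weighting or matching whole trajectories, or on estimating a likelihood ratio for the return.

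\cite{gan2025} use short weighted rollouts completed by a fitted return distribution. Their coverage bound is asymptotic and contains a term for the error of that distribution. Algorithm \ref{al2} also combines short blocks with a model. Because \eqref{eq-path} holds on every path, model error affects only the length of its output.

\section{Conclusion}\label{sec6}

Distribution-free PAC off-policy prediction is possible in general MDPs with a calibration size that grows as the square root of the horizon, and no smaller order suffices. A second square root appears in the length of the interval. Known policies, known ratios and a correct working model shorten the effective horizon only by a factor of order $\log n$ in the worst case.

Some limits remain. Our constants establish orders of growth and are too large for direct practical use. The inflation factor is shown to be optimal only when $H\ge C\log(1/\alpha)/\epsilon$, and the multiplier in \eqref{eq-oracle} is matched only for fixed $\epsilon$. We have not studied the cost of computing certificates. Finally, our intervals have constant width, and widths that adapt to the initial state are a natural next question.

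\appendix
\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm1}}\label{pf1}

By scaling, assume $t=1$. Let $\Fs_h$ be generated by $S_1,E_1,\dots,E_{h-1}$, so that $S_h$ is $\Fs_h$-measurable. Statements conditional on a stopping time are meant on the event that it is finite.

Let $\nu_h^s$ be the law of $\sum_{j\ge h}f_j(E_j)$ when the path is started from $S_h=s$, with $\nu_{H+1}^s$ the point mass at zero. Put $c_1=c_{H+1}=0$. For $2\le h\le H$, let $c_h(s)$ be the smallest maximizer of $c\mapsto\nu_h^s([c-1,c+1])$. It exists because this function is upper semicontinuous, vanishes at infinity and is not identically zero. It is measurable in $s$, because the maximum over $c\le x$ equals
\[
\lim_{k\to\infty}\ \sup_{c\in\mathbb Q,\ c\le x}\nu_h^s\big([c-1-1/k,\,c+1+1/k]\big),
\]
and $c_h(s)\le x$ exactly when this is the global maximum. Define
\begin{gather*}
U_h=1-\nu_h^{S_h}\big([c_h(S_h)-1,\,c_h(S_h)+1]\big),\\
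g_h=f_h(E_h)+c_{h+1}(S_{h+1})-c_h(S_h),\qquad W_h=\sum_{j<h}g_j .
\end{gather*}
Here $U_h$ is a function of $S_h$, and $g_h$ is a function of $E_h$. On every path, $W_1=0$, $W_{H+1}=F$ and $U_{H+1}=0$. Since $F-W_h=\sum_{j\ge h}f_j(E_j)-c_h(S_h)$, the Markov property gives
\begin{equation}\label{eq-U}
U_h=P(|F-W_h|>1\mid\Fs_h).
\end{equation}
The choice of $c_{h+1}$ implies $U_{h+1}\le P(|F-W_h|>1\mid\Fs_{h+1})$. Thus $(U_h)$ is a nonnegative supermartingale, and $\Eb U_1\le\alpha$. Identity \eqref{eq-U}, the supermartingale property and the conditional bounds below also hold for the path started from any state at any time.

Call $E_h$ a \emph{jump} if $U_h\le1/4$, $U_{h+1}\le1/4$ and $|g_h|>4$. Let $J$ be the number of jumps.

\begin{lem}\label{lem-escape}
For every stopping time $\sigma$,
\begin{equation}\label{eq-escape}
P\big(\exists j>\sigma:\ U_j\le1/2,\ |W_j-W_\sigma|>2\ \big|\ \Fs_\sigma\big)\le2U_\sigma .
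\end{equation}
The conditional probability of a jump at some $h\ge\sigma$ is also at most $2U_\sigma$, and $\Eb J\le4\alpha$.
\end{lem}

\begin{proof}
At the first $j$ as in \eqref{eq-escape}, the event $|F-W_j|\le1$ has conditional probability at least $1/2$, by \eqref{eq-U}. This event forces $|F-W_\sigma|>1$, which has probability $U_\sigma$ given $\Fs_\sigma$. This proves \eqref{eq-escape}.

A jump at $h\ge\sigma$ puts one of $W_h$ and $W_{h+1}$ at distance more than $2$ from $W_\sigma$, so it implies the event in \eqref{eq-escape}. Apply this at time $1$, and again just after each jump, where $U\le1/4$. We get $P(J\ge k)\le2\alpha\,2^{-(k-1)}$ for $k\ge1$, and summing gives $\Eb J\le4\alpha$.
\end{proof}

For $b>0$, count the entrances of $U$ into $(b,\infty)$ by
\[
N(b)=\one\{U_1>b\}+\sum_{h=1}^H\one\{U_h\le b<U_{h+1}\}.
\]

\begin{lem}\label{lem-cross}
For every $\beta\in(0,1)$ there is $b\in[\beta/2,\beta]$ with $\Eb N(b)\le4\sqrt H\,\alpha/\beta$.
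\end{lem}

\begin{proof}
Let $T$ be the first time with $U_T>\beta/2$. The maximal inequality for nonnegative supermartingales gives $P(T<\infty)\le2\alpha/\beta$. The process $Y_h=(\beta-U_h)_+$ is a submartingale with values in $[0,\beta]$. Write $D_h=Y_{h+1}-Y_h$. For $b\ge\beta/2$, at most one entrance occurs up to time $T$, and none occurs if $T=\infty$. Therefore
\[
\int_{\beta/2}^\beta N(b)\,db\le\one\{T<\infty\}\Big(\frac\beta2+\sum_{h=T}^H(-D_h)_+\Big).
\]
Since $\Eb[D_h\mid\Fs_h]\ge0$ and $Y_h\ge0$, we have
\[
\Eb[(-D_h)_+\mid\Fs_h]\le\tfrac12\Eb[|D_h|\mid\Fs_h],\qquad
\Eb[D_h^2\mid\Fs_h]\le\Eb[Y_{h+1}^2-Y_h^2\mid\Fs_h].
\]
By the Cauchy--Schwarz inequality and telescoping,
\[
\Eb\Big[\sum_{h=T}^H(-D_h)_+\Bigm|\Fs_T\Big]\le\frac12\Big(H\,\Eb\Big[\sum_{h=T}^HD_h^2\Bigm|\Fs_T\Big]\Big)^{1/2}\le\frac{\beta\sqrt H}{2}.
\]
Hence the average of $\Eb N(b)$ over $[\beta/2,\beta]$ is at most $2\alpha(1+\sqrt H)/\beta\le4\sqrt H\alpha/\beta$.
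\end{proof}

The next lemma controls the movement of $W$ while $U$ is small.

\begin{lem}\label{lem-energy}
Let $\lambda>0$ and $\beta=e^{-6\lambda}/8$. There are nonnegative measurable functions $\eta_h=\eta_h(E_h)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item On every path, if $p<q$, $U_p,\dots,U_q\le\beta$ and $|g_p|,\dots,|g_{q-1}|\le4$, then
\[
|W_q-W_p|\le16+\sum_{h=p}^{q-1}\sqrt{\eta_h}.
\]
\item For every stopping time $\sigma$, $\ \Eb\big[\sum_{h=\sigma}^H\eta_h\mid\Fs_\sigma\big]\le128/\lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
Call $E_h$ \emph{regular} if $U_h\le2\beta$, $U_{h+1}\le2\beta$ and $|g_h|\le4$. Let $\zeta(h)$ be the first index $j\ge h$ for which $E_j$ is irregular, with $\zeta(h)=H+1$ if there is none. For $j\ge h$, the event $\{\zeta(h)\ge j\}$ belongs to $\Fs_j$. For the path started from $S_h=s$, define
\[
Z=W_{\zeta(h)}-W_h,\qquad m_h^\pm(s)=\Eb\big[e^{\pm\lambda Z}\mid S_h=s\big].
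\]

\emph{Step 1: exponential moments.} We claim that, for all $h$ and $s$,
\begin{equation}\label{eq-m}
e^{-8\lambda}\le m_h^\pm(s)\le e^{8\lambda}.
\end{equation}
If $U_h>2\beta$ or $h=H+1$, then $Z=0$ and the claim is clear. Otherwise put $\sigma_0=h$, and let $\sigma_{k+1}$ be the first $j$ with $\sigma_k<j\le\zeta(h)$ and $|W_j-W_{\sigma_k}|>2$. These are stopping times, and $U\le2\beta$ at each finite one. Let $M$ be the number of finite $\sigma_k$ with $k\ge1$. Each of these $M$ moves has size at most $2+4$, so $|Z|\le6M+2$. By \eqref{eq-escape}, $P(M\ge k)\le(4\beta)^k=2^{-k}e^{-6\lambda k}$. Hence
\[
\Eb e^{6\lambda M}=1+(1-e^{-6\lambda})\sum_{k\ge1}e^{6\lambda k}P(M\ge k)\le2-e^{-6\lambda}\le e^{6\lambda}.
\]
This gives the upper bound in \eqref{eq-m}. The lower bound follows because $m_h^+m_h^-\ge1$ by the Cauchy--Schwarz inequality.

\emph{Step 2: definition of $\eta_h$ and proof of (i).} Set
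\[
\Gamma_h^\pm=
\begin{cases}
e^{\pm\lambda g_h}\,m_{h+1}^\pm(S_{h+1})/m_h^\pm(S_h),&E_h\text{ regular},\\
1/m_h^\pm(S_h),&E_h\text{ irregular}.
\end{cases}
\]
Conditioning on the first transition in the definition of $m_h^\pm$ shows that $\Eb[\Gamma_h^\pm\mid\Fs_h]=1$. Let $\psi(x)=x-1-\log x$, which satisfies $\psi(x)\ge\frac12(\log x)_+^2$ for $x>0$. Define
\[
\eta_h=\frac2{\lambda^2}\,\one\{U_h\le\beta\}\,\big[\psi(\Gamma_h^+)+\psi(\Gamma_h^-)\big].
\]
Under the conditions of (i), the transitions $E_p,\dots,E_{q-1}$ are regular and satisfy $\log\Gamma_h^\pm\le\lambda\sqrt{\eta_h}$. Telescoping and \eqref{eq-m} give
\[
\pm\lambda(W_q-W_p)=\log\frac{m_p^\pm(S_p)}{m_q^\pm(S_q)}+\sum_{h=p}^{q-1}\log\Gamma_h^\pm\le16\lambda+\lambda\sum_{h=p}^{q-1}\sqrt{\eta_h}.
\]

\emph{Step 3: proof of (ii).} Let $v_h=\log\big(m_h^+(S_h)m_h^-(S_h)\big)$, so that $0\le v_h\le16\lambda$ and $v_{H+1}=0$. The quantity $-\log(\Gamma_h^+\Gamma_h^-)$ equals $v_h-v_{h+1}$ on a regular transition and $v_h$ on an irregular one.

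A \emph{round} starts at a stopping time $\tau\le H$ with $U_\tau\le\beta$, and consists of the steps $\tau,\dots,\zeta(\tau)\wedge H$. Over a round, the terms $-\log(\Gamma_h^+\Gamma_h^-)$ sum to $v_\tau$. The terms $\Gamma_h^\pm-1$ contribute zero in conditional expectation, because the event that step $h$ lies in the round belongs to $\Fs_h$. Therefore
\[
\Eb\Big[\sum_{h=\tau}^{\zeta(\tau)\wedge H}\eta_h\Bigm|\Fs_\tau\Big]\le\frac{2v_\tau}{\lambda^2}\le\frac{32}\lambda .
\]
If the round contains an irregular transition, then either $U$ exceeds $2\beta$ or, since $2\beta\le1/4$, a jump occurs. By the maximal inequality and Lemma \ref{lem-escape}, this has conditional probability at most $\frac12+2\beta\le\frac34$.

Start the first round at the first $h\ge\sigma$ with $U_h\le\beta$. Start each later round at the first such $h$ after the last step of the previous round. A $k$-th round exists with conditional probability at most $(3/4)^{k-1}$, and $\eta_h=0$ for every $h\ge\sigma$ outside the rounds. The expected total is thus at most $4\cdot32/\lambda$.
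\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\ell=\log(1/\alpha)$. We use Lemma \ref{lem-energy} at two scales:
\[
\lambda_1=\frac16,\quad\beta_1=\frac1{8e},\qquad\text{and}\qquad\lambda_2=\frac16+\frac\ell{24},\quad\beta_2=\frac{\alpha^{1/4}}{8e}.
\]
Call the resulting functions $\eta_h^{(1)}$ and $\eta_h^{(2)}$. Choose $b_i\in[\beta_i/2,\beta_i]$ by Lemma \ref{lem-cross}, and put $N_i=N(b_i)$. Since $32e<87$,
\begin{equation}\label{eq-N}
\Eb N_1\le87\sqrt H\,\alpha,\qquad\Eb N_2\le87\sqrt H\,\alpha^{3/4}.
\end{equation}
Call a time $h$ \emph{high} if $U_h>b_2$, and \emph{low} otherwise. Define
\[
\Es=\sum_{h=1}^H\big(\eta_h^{(2)}+\one\{h\text{ is high}\}\,\eta_h^{(1)}\big).
\]
A high time exists with probability at most $\alpha/b_2\le16e\,\alpha^{3/4}$. Apply Lemma \ref{lem-energy}(ii) to $\eta^{(2)}$ from time $1$, and to $\eta^{(1)}$ from the first high time. Using $\alpha^{3/4}\le4/(3e\ell)$, we obtain
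\begin{equation}\label{eq-E}
\Eb\Es\le\frac{3072}\ell+768\cdot16e\,\alpha^{3/4}\le\frac{19456}\ell .
\end{equation}

Now take any path with $N_1=J=0$. On this path, $U_h\le\beta_1$ and $|g_h|\le4$ for all $h$. The high times form exactly $N_2$ maximal stretches, and time $H+1$ is low. The transitions fall into three groups.
\begin{itemize}
\item Those leaving a high time form $N_2$ runs. Apply Lemma \ref{lem-energy}(i) at scale $1$ to each run.
\item Those joining two low times form at most $N_2+1$ runs. Apply Lemma \ref{lem-energy}(i) at scale $2$ to each run.
\item Those leading from a low time to a high time number at most $N_2$. Each has $|g_h|\le4$.
\end{itemize}
Adding these bounds and using the Cauchy--Schwarz inequality gives
\[
|F|\le16+36N_2+\sqrt{H\Es}.
\]
If $|F|>16+K$, then $36N_2>K/2$ or $H\Es>K^2/4$. Consequently, on every path,
\begin{equation}\label{eq-cert}
\one\{|F|>16+K\}\le N_1+J+\frac{72N_2}K+\frac{4H\Es}{K^2}.
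\end{equation}
The right side is a sum over $h$ of nonnegative functions of $E_h$, where the terms involving only $S_1$ are assigned to $E_1$. Let $\xi_h$ be the minimum of $1$ and the $h$-th summand. Then \eqref{eq-path} holds.

By Lemma \ref{lem-escape}, \eqref{eq-N} and \eqref{eq-E}, the expectation of the right side of \eqref{eq-cert} is at most
\begin{equation}\label{eq-three}
91\sqrt H\,\alpha+\frac{6264\sqrt H\,\alpha^{3/4}}K+\frac{77824\,H}{K^2\ell}.
\end{equation}
We have $2\sqrt H\alpha^{3/4}/K\le\alpha+H\sqrt\alpha/K^2$ and $\sqrt\alpha\le1/\ell$. So \eqref{eq-three} is at most $3223\sqrt H\alpha+80956H/(K^2\ell)$, which proves \eqref{eq-cost}.

If $\pi$ is $C$-covered, then $\Eb_\pi\xi_h(E_h)\le C\,\Eb_{\pi_b}\xi_h(E_h)$, and \eqref{eq-transfer} follows. If $P(F\ne0)\le\alpha$, the hypothesis holds for every $t>0$, and letting $t\downarrow0$ gives the case $t=0$. The same limit bounds $P^\pi(F\ne0)$ by $C$ times \eqref{eq-three}. Letting $K\to\infty$ and then $\alpha\downarrow P(F\ne0)$ proves \eqref{eq-hit}, which is trivial when $P(F\ne0)=1$.
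\end{proof}

\subsection{Proof of Theorem \ref{thm2}}\label{pf2}

We use two standard facts. The first is PAC calibration: for i.i.d.\ real scores with any distribution, the probability that a fresh score exceeds $\tau_{(n-k(n,\alpha,\delta))}$ is at most $\alpha$, with confidence at least $1-\delta$. See \cite{vovk2013}, or Theorem 1 of \cite{wan2025} with equal policies. The second is that
\begin{equation}\label{eq-bin}
\Pb\big(\Bin(n,p')\le k(n,p,\delta)\big)\ge1-\delta\qquad\text{if }p'\le p/4\text{ and }np\ge12\log(1/\delta).
\end{equation}
Indeed, Chernoff's bounds give $\Pb(\Bin(n,p)\le np/2)\le e^{-np/8}\le\delta$, so that $k(n,p,\delta)\ge\lfloor np/2\rfloor$. They also give $\Pb(\Bin(n,p/4)>np/2)\le e^{-np/12}\le\delta$.

\begin{proof}
With probability at least $1-\delta$, the realized value $t=\tilde\tau$ satisfies $P^{\pi_b}(|F|>t)\le\alpha$. If $t=\infty$, the interval is $\Rb$. Otherwise, \eqref{eq-transfer} with $K=\kappa-16$ gives $L_\pi(\hat I)\le\epsilon/2+\epsilon/2$ for every $C$-covered $\pi$.

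For (a), the condition on $n$ is exactly the admissibility of $\alpha=\log(1/\delta)/n$. Since $(1-\alpha)^n\le\delta$, we have $k(n,\alpha,\delta)\ge0$, and so $\tilde\tau\le\max_i|F_i|$.

For (b), the number of $|F_i|$ that exceed $t_{\pi_b}(\alpha/4)$ is binomial with success probability at most $\alpha/4$. By \eqref{eq-bin}, it is at most $k(n,\alpha,\delta)$ with probability at least $1-\delta$. In that case $\tilde\tau\le t_{\pi_b}(\alpha/4)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}\label{pf3}

\begin{proof}
Let $\theta=\sum_{j=1}^{H_r}\Eb_{\pi_e}\xi_j$. Since $w^{[j]}$ is the density ratio of block $j$, the $Y_i$ are i.i.d.\ Bernoulli variables with mean $\theta/\Lambda$.

Inequality \eqref{eq-path} holds on every path, including paths that are impossible under $\hat P$. Hence $P^{\pi_e}(|F|>\kappa t)\le\theta$. If $\theta\le\epsilon$, both possible outputs have miscoverage at most $\epsilon$. If $\theta>\epsilon$, the bounded interval is returned with probability at most
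\[
\Pb\big(\Bin(n,\epsilon/\Lambda)\le k(n,\epsilon/\Lambda,\delta)\big)\le\delta .
\]
This proves validity.

By \eqref{eq-cost} and the choice of $\alpha$ and $\kappa$, we have $\sum_j\Eb_{\hat P}\xi_j\le\epsilon/8$. As each $\xi_j$ takes values in $[0,1]$, the assumption on $\Delta$ gives $\theta\le\epsilon/8+\Delta\le\epsilon/4$. Now apply \eqref{eq-bin} with $p=\epsilon/\Lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm4}}\label{pf4}

In the remaining proofs, $H'=H-1$ and the first reward is zero. By the reflection principle, the maximum of a simple random walk with $j$ steps has mean at most $\sqrt j$. Hence the number $V$ of distinct points among $H'$ consecutive positions of such a walk satisfies
\begin{equation}\label{eq-range}
\Eb V\le1+2\sqrt{H'-1}\le3\sqrt{H'}.
\end{equation}

\begin{proof}
Let $m=\lfloor H'/(2\epsilon)\rfloor$ and $N=10n^2$. Then $m\ge2H'$ and $m\ge H'/(4\epsilon)$. The states are an initial state, an absorbing state, and $N$ cycles $\{i\}\times\Zb_m$ for $i\in[N]$. The actions are $\pm1$.

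From the initial state, action $+1$ leads to a uniform point of $[N]\times\Zb_m$, and action $-1$ leads to the absorbing state. From $(i,x)$, action $a$ leads to $(i,x+a)$. The behavior policy plays $+1$ with probability $2/C$ in the initial state and with probability $1/2$ elsewhere. The target policy always plays $+1$. Given that the cycles are entered, the state is uniform on them under both policies. The occupancy ratio is therefore at most $C/2$ at step $1$ and at most $C$ afterwards.

Let $\Pb_0$ refer to zero rewards. For $\theta\in\Zb_m^N$ and $y\ne0$, let $\Pb_{\theta,y}$ refer to the reward function that pays $y$ in the states $(i,\theta_i)$ and zero elsewhere. The target visits $H'$ distinct points of one cycle at steps $2,\dots,H$. Its return thus equals $y$ with probability $H'/m\ge2\epsilon$. PAC validity forces $\Pb_{\theta,y}(y\notin\hat I)\le\delta$.

Generate both data sets from the same states and actions. They coincide if no rewarded state is visited at steps $2,\dots,H$. Let $V_i$ be the number of points of cycle $i$ visited at these steps in the whole data set. Averaging over uniform $\theta$ gives
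\begin{equation}\label{eq-avg}
\Eb_0\big[Q\,\one\{y\notin\hat I\}\big]\le\delta,\qquad\text{where }Q=\prod_{i=1}^N\Big(1-\frac{V_i}m\Big).
\end{equation}

With probability at least $1-n^2/(2N)=19/20$, no two trajectories share a cycle. Then $V_i\le m/2$ for all $i$, so $-\log Q\le2\sum_iV_i/m$. By \eqref{eq-range}, the bound on $n$ and $H\le2H'$,
\[
\Eb_0\Big[\frac2m\sum_iV_i\Big]\le\frac{2n}m\cdot\frac2C\cdot3\sqrt{H'}\le\frac{48\,n\epsilon}{C\sqrt{H'}}\le\frac18\log\frac1\delta .
\]
Markov's inequality gives $\Pb_0(Q<\sqrt\delta)\le\frac1{20}+\frac14$. Together with \eqref{eq-avg}, this yields
\[
\Pb_0(y\notin\hat I)\le\tfrac1{20}+\tfrac14+\sqrt\delta\le\tfrac12 .
\]
Letting $y\to\infty$ and applying Fatou's lemma shows that $\Pb_0(\hat I\text{ is bounded})\le1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm5}}\label{pf5}

We use the inequality of \cite{freedman1975}. If $G$ is a sum of martingale differences bounded by one in absolute value, with predictable quadratic variation $\langle G\rangle$, then for $t,v>0$,
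\[
\Pb(|G|\ge t,\ \langle G\rangle\le v)\le2\exp\Big(-\frac{t^2}{2v+2t/3}\Big).
\]
The right side is at most $2e^{-x}$ whenever $t\ge\sqrt{2vx}+2x/3$.

\begin{proof}
Let $q=2\epsilon$ and $\ell=\log(1/\alpha)$. Besides the initial state, the states are $0$ and $1$. Whatever the first action, $S_2$ is Bernoulli with mean $q$. Afterwards, the action \emph{keep} leaves the state unchanged, and the action \emph{refresh} redraws it from the same Bernoulli law. In every state, $\pi_b$ keeps with probability $1/C$ and $\pi_e$ always keeps. The state distributions agree under the two policies, so $\pi_e$ is $C$-covered. For $h\ge2$, let
\[
R_h=S_h\big(\one\{A_h=\text{keep}\}-1/C\big).
\]

Under $\pi_e$, the return is $0$ with probability $1-2\epsilon$, and it is $H'(1-1/C)\ge H/4$ with probability $2\epsilon$. Both probabilities exceed $\epsilon$. An interval with coverage at least $1-\epsilon$ must contain both values, so its length is at least $H/4$.

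Under $\pi_b$, the rewards are martingale differences bounded by one, and $\langle G\rangle\le X/C$ with $X=\sum_{h=2}^HS_h$. There are at most $H$ Bernoulli draws among $S_2,\dots,S_H$. Each persists for an independent geometric time with continuation probability $1/C\le1/2$. So $X$ is stochastically dominated by $\sum_{i=1}^HY_iT_i$, where all variables are independent, $Y_i$ is Bernoulli with mean $q$, and $\Pb(T_i=j)=2^{-j}$ for $j\ge1$. Since $\Eb(4/3)^{T_i}=2$, we get $\Eb(4/3)^X\le(1+q)^H\le e^{qH}$. As $\log(4/3)>1/4$,
\[
\Pb\big(X>4(qH+x)\big)\le e^{-x}.
\]
Take $x=\log(3/\alpha)$. Then $x\le3\ell\le3\epsilon H/2$, so $\langle G\rangle\le v=14\epsilon H/C$ except with probability $\alpha/3$. Using $\ell\le\epsilon H/C$,
\[
\sqrt{2vx}+2x/3\le(\sqrt{84}+2)\sqrt{\epsilon H\ell/C}\le t .
\]
Freedman's inequality now gives $P^{\pi_b}(|G|>t)\le\alpha/3+2\alpha/3=\alpha$.
\end{proof}

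\subsection{Proof of Theorem \ref{thm6}}\label{pf6}

\begin{proof}
\emph{Step 1: the environments.} Let $m=\lfloor H'/(16\epsilon\sqrt r)\rfloor$, $N'=8(nH)^2$ and $N=2^rN'$. Then $m\ge H'/(32\epsilon\sqrt r)$. After the initial state, the state is a pair $(x_h,y_h)\in\Zb_m\times[N]$, consisting of a position and a label. Whatever the first action, $(x_2,y_2)$ is uniform. Each step $h\ge2$ produces a sign $\omega_h$, and $x_{h+1}=x_h+\omega_h$. The reward is $R_h=\omega_h$ for part (a), and $R_h=\one\{x_{h+1}=0\}$ for part (b).

In the environment $M_0$, all signs and labels are independent and uniform, regardless of the actions. With the two reward functions, $M_0$ gives the two MDPs of the theorem.

For each bijection $\phi:[N]\to\{\pm1\}^r\times[N']$ we define an alternative $M_\phi$. Write $\phi(y_h)=(z,i)$, and call $z$ the buffer and $i$ the index. The sign is $\omega_h=z_1$. After \emph{keep}, the next buffer is $(z_2,\dots,z_r,z_1)$. After \emph{refresh}, it is a new uniform buffer. The next index is always a new uniform element of $[N']$.

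Each action preserves the uniform law of $(x_h,y_h)$. For \emph{keep}, this holds because the update of position and buffer is a bijection. For \emph{refresh}, it holds because $x_h+z_1$ is uniform and the new buffer is independent of it. Hence $M_0$ and all the $M_\phi$ belong to $\mathcal M$.

\emph{Step 2: the data cannot separate them.} Let $\Pb_0$ be the law of $\Ds$ under $M_0$. Let $\bar\Pb$ be its law under $M_\phi$, averaged over uniform $\phi$. The actions have the same law in both cases. Let $\mathcal A$ be the event that no trajectory contains $r$ consecutive keeps. Its probability is at least $1-nHB^{-r}\ge15/16$.

Given actions in $\mathcal A$, no buffer entry is read twice. The signs are then independent and uniform, and independent of the starting positions, just as in $M_0$. Let $\mu$ be the common law of the actions, positions and signs, restricted to $\mathcal A$.

In $M_\phi$, the $nH$ indices are independent of the actions, positions and buffers. They are all distinct with probability at least $1-(nH)^2/(2N')=15/16$. When they are, averaging over $\phi$ makes the labels a uniformly random sequence of distinct elements of $[N]$, whatever the buffers are. Let $\upsilon$ be the law of such a sequence. In $M_0$, the labels are independent of everything else. They are distinct with probability at least $15/16$, and then also have law $\upsilon$.

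Thus both $\Pb_0$ and $\bar\Pb$ dominate the measure on data sets induced by $\frac{15}{16}\,\mu\otimes\upsilon$. Its mass is at least $(15/16)^2\ge7/8$, so
\begin{equation}\label{eq-tv}
d_{\mathrm{TV}}(\Pb_0,\bar\Pb)\le1/8 .
\end{equation}

\emph{Step 3: the target moves far in $M_\phi$.} Under $\pi_e$ the signs are periodic. Their sum is $D=\sum_{j=1}^rn_jz_j$, where $z$ is the first buffer and the $n_j$ are fixed nonnegative integers with sum $H'$. Hence $s^2=\Eb D^2\ge H'^2/r$ and $\Eb D^4\le3s^4$. The Paley--Zygmund inequality gives $P^{\pi_e}(|D|\ge s/2)\ge(3/4)^2/3=3/16$. By symmetry,
\begin{equation}\label{eq-pz}
P^{\pi_e}(D\ge s/2)=P^{\pi_e}(D\le-s/2)\ge3/32>\epsilon .
\end{equation}

\emph{Step 4: part (a).} In $M_0$ the return is a sum of $H'$ independent signs, and Hoeffding's inequality gives the stated bound on $t_{\pi_e}(\alpha)$. In $M_\phi$ the target return is $D$. By \eqref{eq-pz}, an interval with coverage at least $1-\epsilon$ meets both tails, so its length is at least $s\ge H'/\sqrt r$. A PAC procedure outputs an interval of this length with $\bar\Pb$-probability at least $7/8$. By \eqref{eq-tv}, it does so with $\Pb_0$-probability at least $3/4$.

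\emph{Step 5: part (b).} Let $V$ be the number of distinct values among the $H'$ partial sums $\omega_2+\dots+\omega_h$, $2\le h\le H$. These values form an interval of integers, and $x_2$ is uniform and independent of the signs. In each environment, therefore,
\[
P^{\pi_e}(G\ge1)=\Eb\min\{1,V/m\}.
\]
In $M_0$, \eqref{eq-range} bounds this by $3\sqrt{H'}/m\le96\epsilon\sqrt{r/H'}$, which proves the claim about $t_{\pi_e}$. Since $H'\ge64r$, the bound is at most $3/4$. So $G=0$ has target probability greater than $\epsilon$, and validity in $M_0$ gives $\Pb_0(0\in\hat I)\ge7/8$.

In $M_\phi$ we have $V\ge|D|$ and $s/(2m)\ge8\epsilon$. By \eqref{eq-pz},
\[
P^{\pi_e}(G\ge1)\ge\tfrac3{16}\cdot8\epsilon>\epsilon .
\]
A PAC interval thus meets $[1,\infty)$ with $\bar\Pb$-probability at least $7/8$, and by \eqref{eq-tv} with $\Pb_0$-probability at least $3/4$. With $\Pb_0$-probability at least $5/8$, it both contains $0$ and meets $[1,\infty)$, so its length is at least $1$.
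\end{proof}

\end{document}
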